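# A Universal Step Schedule for Sequential Policy Iteration in Generic Multi-Input Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sequential policy iteration (PI) preserves mean-square stability in linear-quadratic games with state- and control-dependent noise, but Nash equilibria can repel it. We show that matrix step sizes generically remove this obstruction when every player has at least two inputs. For given dimensions and model class, there is a single schedule of step matrices with the following property. In almost every game that has a stabilizing linear feedback Nash equilibrium, and from almost every stabilizing initial profile, the iteration converges to the equilibrium of least norm. Each step matrix depends only on the iteration index and the updating player's own gain. Every update preserves mean-square stability, and no update raises the updating player's cost for any initial state. No weak coupling, monotonicity or potential is assumed. We also show that, in almost every such game, each equilibrium attracts quadratically under a game-dependent periodic schedule. The results cover deterministic games and, for state dimension at least two, games without cross weights. The proof establishes the existence of the universal schedule and gives no convergence rate for it.

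**Index Terms—** Differential games, ensemble controllability, mean-square stability, Nash equilibrium, policy iteration, uncoupled dynamics.

## I. Introduction

Feedback Nash equilibria of infinite-horizon linear-quadratic (LQ) games solve coupled algebraic Riccati equations, and policy iteration (PI) is the standard way to compute them [1], [2]. Handwerker et al. [3] developed a sequential PI for games with state- and control-dependent noise. Because one player at a time improves its own policy, all iterates are mean-square stabilizing. Their convergence analysis is local. It shows that an equilibrium can attract under one update order and repel under another, and the authors regard global convergence to a distinguished equilibrium as requiring strong further assumptions.

Subsequent convergence results are also local. A coupled improvement step restores local convergence in a high-noise regime [4], and positive definite preconditioners can change which equilibria attract the policy gradient flow [5]. Global results use special structure, such as zero-sum costs [6], sufficient additive noise on a finite horizon [7], or an exact or approximate potential [8]. Without such structure, gradient play can avoid equilibria [9].

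Game theory suggests that the difficulty is fundamental. Time-invariant dynamics in which each player knows only its own cost cannot always stabilize the equilibrium [10]. Uncoupled random search succeeds in generic finite games [11], [12], but its trial moves may harm the mover, and in an LQ game they could destabilize the plant. Convergent dynamics can be built from knowledge of the equilibria [13]. Step-size schedules help in convex-concave problems, but the schedules of [14] use negative steps. Whether improving moves alone lead to equilibrium has been studied for special continuous games [15] and for typical large finite games [16]. These results do not apply to LQ games, which form a finite-dimensional family and in which a policy improvement must hold for all initial states at once.

We keep the sequential structure of [3] and add a matrix step size. Under Assumption 1 below, whose main requirement is two inputs per player, our contributions are:

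1. In almost every game, each equilibrium attracts quadratically under some periodic schedule of improving updates (Theorem 1).
2. In almost every game, improving updates lead from almost every stabilizing profile into any open set of stabilizing profiles. Hence no nonconstant continuous function is monotone under all such updates (Corollary 1).
3. One game-independent schedule gives convergence to the least-norm equilibrium, for almost every game that has an equilibrium and almost every stabilizing start (Theorem 2).

To our knowledge, the third is the first almost-global convergence theorem for PI in general-sum LQ games with no restriction on the strength of the coupling.

The mechanism comes from the completed square behind the stability theorem of [3]. A player with two inputs can rotate its gain about the PI update without changing its own value matrix. We prove that the Lie brackets of these rotations generically span all directions outside a set of codimension two. We then steer most games and starts simultaneously. Approximating motions by Lie brackets is classical [17], [18], and steering a family of systems with one input is the idea of ensemble control [19], [20].

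**Notation:** $\|\cdot\|$ is the Frobenius norm, $e_r$ is a standard basis vector, and $\mathcal D$ denotes the derivative with respect to the gains. For a vector field $X$, the derivative of a function $f$ along $X$ is $Xf$, and $[X,Y]=XY-YX$. The traceless linear maps on $V$ form the Lie algebra $\mathfrak{sl}(V)$.

## II. Problem Formulation

Players $i\in\mathcal I=\{1,\dots,N\}$ with inputs $u_i\in\mathbb R^{m_i}$ control the state $x\in\mathbb R^n$ of

$$dx=\Big(Ax+\sum_iB_iu_i\Big)dt+\Big(Cx+\sum_iD_iu_i\Big)dw,$$

where $w$ is a scalar Brownian motion. Player $i$ minimizes

$$J_i=\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j\Big)dt,\qquad Q_i\succ0,\quad R_{ii}\succ0,\quad R_{ij}\succeq0. \tag{1}$$

Strategies are feedbacks $u_i=-K_ix$. The stacked gain profiles $K$ form a space $\mathcal K$ of dimension $d=n\sum_im_i$, and $\iota_i$ denotes the inclusion of block $i$. With $A_{\rm cl}=A-\sum_iB_iK_i$ and $C_{\rm cl}=C-\sum_iD_iK_i$, define on symmetric matrices

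$$\mathcal L_K(P)=A_{\rm cl}^\top P+PA_{\rm cl}+C_{\rm cl}^\top PC_{\rm cl},\qquad \chi=\det\mathcal L_K .$$

A profile belongs to the open set $\mathcal K_{\rm MSS}$ of mean-square stabilizing profiles if and only if $\mathcal L_K(P)\prec0$ for some $P\succ0$. In that case $-\mathcal L_K^{-1}$ and its adjoint exist and preserve positive definiteness and semidefiniteness [21, Thm. 1.5.3].

Wherever $\chi\ne0$, set

$$
\begin{aligned}
S_i&=Q_i+\sum_jK_j^\top R_{ij}K_j,& P_i&=-\mathcal L_K^{-1}(S_i),\\
G_{ij}&=R_{ij}K_j-B_j^\top P_i-D_j^\top P_iC_{\rm cl},& H_i&=R_{ii}+D_i^\top P_iD_i,
\end{aligned}
$$

and write $G_i=G_{ii}$ and $G=(G_i)_{i\in\mathcal I}$. On $\mathcal K_{\rm MSS}$ we have $J_i=x_0^\top P_ix_0$. Differentiating the equation for $P_i$ gives

$$\mathcal L_K\big(\mathcal DP_i[\Delta]\big)=-\sum_j\big(\Delta_j^\top G_{ij}+G_{ij}^\top\Delta_j\big). \tag{2}$$

**Definition 1 (Equilibrium).** A profile $K^\star\in\mathcal K_{\rm MSS}$ is an *equilibrium* if no stabilizing unilateral change of gain lowers the deviator's cost for any initial state.

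The equilibria are exactly the zeros of $G$ in $\mathcal K_{\rm MSS}$ [3, Prop. 1].

A *model class* $\Theta$ is the linear space of data $\theta=(A,C,B_i,D_i,Q_i,R_{ij})$ with fixed dimensions and symmetric weights. It may be restricted by any of the following conditions:

- (a) all $D_i=0$;
- (b) $C=0$ and all $D_i=0$;
- (c) $R_{ij}=0$ for all $i\ne j$.

A *game* is a point of $\Theta$ that satisfies the sign conditions in (1). "Almost every game" refers to Lebesgue measure on $\Theta$. We fix one model class throughout.

**Assumption 1.** $N\ge2$ and $m_i\ge2$ for all $i$. If (c) is imposed, then $n\ge2$.

**Problem 1.** Determine which equilibria can be made attracting by sequential policy improvements.

**Problem 2.** Determine which profiles such improvements can reach from a given start.

**Problem 3.** Obtain convergence from almost every stabilizing start with step sizes chosen without knowledge of the game.

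## III. Relaxed Sequential Policy Iteration

### A. Player-Wise Update

A step matrix $\Gamma\in\mathbb R^{m_i\times m_i}$ is *admissible* if $\Gamma+\Gamma^\top\succ0$. The corresponding update of player $i$ is

$$K_i^+=K_i-\big(I+\tfrac12\Gamma H_i\big)^{-1}\Gamma G_i. \tag{3}$$

The choice $\Gamma=2H_i^{-1}$ gives the update $K_i-H_i^{-1}G_i$ of [3]. A *schedule* is a sequence of polynomial maps $K_i\mapsto\Gamma_i^k(K_i)$, $i\in\mathcal I$, $k\ge0$, whose symmetric parts are constant and positive definite.

> **Algorithm 1: Relaxed sequential policy iteration**
>
> **Require:** $K\in\mathcal K_{\rm MSS}$ and a schedule.
>
> For each sweep $k=0,1,\dots$ and each player $i=1,\dots,N$ in turn:
>
> 1. **Policy evaluation:** Solve $\mathcal L_K(P_i)+S_i=0$ at the current profile.
> 2. **Policy improvement:** Apply (3) with $\Gamma=\Gamma_i^k(K_i)$.

Player $i$ uses no other player's weights and stores no past iterates. Any other fixed order is covered by relabeling the players.

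### B. Preservation of Mean-Square Stability

**Lemma 1 (Improvement and stability).** For $K\in\mathcal K_{\rm MSS}$ and admissible $\Gamma$, the update (3) is well defined, $K^+\in\mathcal K_{\rm MSS}$, and $P_i(K^+)\preceq P_i(K)$. Equality holds only if $G_i(K)=0$.

*Proof.* If $(I+\frac12\Gamma H_i)v=0$, then $v^\top H_iv+\frac12(H_iv)^\top\Gamma H_iv=0$, so $v=0$. Put $\Delta=K_i^+-K_i$ and $\widehat G=G_i+\frac12H_i\Delta$. Then $\Delta=-\Gamma\widehat G$. Expanding as in [3, Thm. 1], with $P_i=P_i(K)$,

$$\mathcal L_{K^+}(P_i)+S_i(K^+)=\Delta^\top G_i+G_i^\top\Delta+\Delta^\top H_i\Delta. \tag{4}$$

The right side equals $-\widehat G^\top(\Gamma+\Gamma^\top)\widehat G\preceq0$, so $P_i$ certifies the stability of $K^+$. The left side equals $\mathcal L_{K^+}(P_i-P_i(K^+))$, which gives the inequality. Equality forces $\widehat G=0$, hence $\Delta=0$ and $G_i=0$. ∎

### C. The Set of Stabilizing Profiles

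**Lemma 2 (Contraction of the stabilizing set).** If $\mathcal K_{\rm MSS}$ is nonempty, it is a connected component of $\{K:\chi\neq0\}$. For every closed ball in $\mathcal K_{\rm MSS}$ with center $K^\star$, there is a smooth vector field on $\mathcal K_{\rm MSS}$ that equals $K^\star-K$ on the ball and whose flow converges to $K^\star$ uniformly on compact sets.

*Proof.* Consider the auxiliary single controller with input matrices $B=[B_1\cdots B_N]$, $D=[D_1\cdots D_N]$ and unit weights. Let $P_K=-\mathcal L_K^{-1}(I+K^\top K)$ and $b(K)=\operatorname{tr}P_K$.

On a sublevel set of $b$, the matrix $P_K$ is bounded. So is $K$, because $K^\top K\preceq-A_{\rm cl}^\top P_K-P_KA_{\rm cl}$. A limit point $(K,P)$ satisfies $P\succeq0$ and $\mathcal L_K(P)\prec0$, so $P+\varepsilon I$ certifies stability for small $\varepsilon$. Thus the sublevel sets of $b$ in $\mathcal K_{\rm MSS}$ are compact. In particular, $\chi=0$ on the boundary.

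With $Y_K=-(\mathcal L_K^*)^{-1}(I)\succ0$, we have $\nabla b=2(K-B^\top P_K-D^\top P_KC_{\rm cl})Y_K$. At a critical point, the expansion (4) therefore gives

$$b(K+\Delta)-b(K)=\operatorname{tr}\big(Y_{K+\Delta}\Delta^\top(I+D^\top P_KD)\Delta\big).$$

Hence $b$ has exactly one critical point, a nondegenerate minimum, and $\mathcal K_{\rm MSS}$ is connected.

By the Morse lemma and the disc theorem [22, Ch. 8, Thm. 3.1], there is a diffeomorphism $\psi$ of $\mathcal K_{\rm MSS}$ with $b\circ\psi=\min b+c\|K-K^\star\|^2$ on the ball, where $c>0$. Take the field $-\nabla(b\circ\psi)/(2c)$. ∎

## IV. Local Convergence

This section addresses Problem 1.

### A. Value-Preserving Rotations

An index $a$ consists of a player $i$ and two rows $r<r'$ of $K_i$. Define

$$\Omega_a=e_re_{r'}^\top-e_{r'}e_r^\top,\qquad X_a=\iota_i\,\Omega_aG_i .$$

Since $\Omega_a$ is skew, (2) gives

$$X_aP_i=0. \tag{5}$$

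At a zero $K^\star$ of $G$, let $M=\mathcal DG(K^\star)$, with block rows $M_i$. Then $M_i\iota_i=H_i$ by (2). The linearization $\Xi_a=\iota_i\Omega_aM_i$ of $X_a$ is therefore traceless. Let $\mathfrak g$ be the Lie algebra generated by all $\Xi_a$.

We use the following consequence of the classification in [23].

**Rank-one theorem.** A Lie subalgebra of $\mathfrak{sl}(\mathbb C^d)$ that acts irreducibly and contains a matrix of rank one is either $\mathfrak{sl}(\mathbb C^d)$ or the symplectic algebra of a nondegenerate skew form $\omega$.

In the symplectic case, every rank-one element is a multiple of $v\,\omega(v,\cdot)$ for some $v$.

**Lemma 3 (Two players with two inputs).** Let Assumption 1 hold with $N=m_1=m_2=2$. There are data $\theta\in\Theta$, with invertible but possibly indefinite $R_{ii}$, and a zero of $G$ with $\chi\ne0$ at which $\mathfrak g=\mathfrak{sl}(\mathcal K)$.

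*Proof.* See Appendix I. ∎

**Proposition 1 (Generic linearization).** Under Assumption 1, the following hold at every equilibrium of almost every game: $M$ is invertible, $\mathfrak g=\mathfrak{sl}(\mathcal K)$, and $\Xi_a\Xi_b\ne0$ whenever $a$ and $b$ belong to different players.

*Proof.* Consider the pairs $(\theta,K)$ with $G=0$, $\chi\ne0$ and invertible $R_{ii}$. They are parametrized by

$$\eta=(A_{\rm cl},C_{\rm cl},B_i,D_i,P_i,R_{ij}).$$

Indeed, $K_i=R_{ii}^{-1}(B_i^\top P_i+D_i^\top P_iC_{\rm cl})$, and then $A$, $C$ and the $Q_i$ are determined. The parameter $\eta$ ranges over a Zariski-open subset of a linear space of dimension $\dim\Theta$. The smooth map $\eta\mapsto\theta$ sends null sets to null sets. It thus suffices to prove the claims on a nonempty Zariski-open set of $\eta$.

For indices $a,b$ of different players, let $V_{ab}\subset\mathcal K$ be the subspace supported on their four rows. It contains the ranges of $\Xi_a$ and $\Xi_b$. The condition that their restrictions generate $\mathfrak{sl}(V_{ab})$ is Zariski open. It holds for the data of Lemma 3, padded with identity blocks in the $R_{ii}$ and with zeros elsewhere. Invertibility of $M$ is also Zariski open, and it holds when all $B_i$ and $D_i$ vanish. Fix $\eta$ satisfying all these finitely many conditions.

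The common kernel of $\Xi_a$ and $\Xi_b$ is defined by four rows of $M\Delta=0$. It has codimension at most $4n$ and meets $V_{ab}$ trivially, so it is a complement of $V_{ab}$. Hence $\mathfrak g$ contains $\mathfrak{sl}(V_{ab})\oplus0$. Moreover $\Xi_a\Xi_b\neq0$, since otherwise the range of $\Xi_b$ would be a proper nonzero invariant subspace of $V_{ab}$.

Let $U\ne0$ be a complex $\mathfrak g$-invariant subspace. Since $M$ is invertible, some $\Xi_a$ does not vanish on $U$. Thus $U$ meets some $V_{ab}$ nontrivially and therefore contains it. It then contains every $V_{a'b'}$ that shares a row with $V_{ab}$, and by repetition it is the whole space.

The rank-one theorem now applies. The symplectic case is excluded because $\mathfrak{sl}(V_{ab})$ contains nonproportional rank-one matrices with the same range. ∎

### B. Quadratic Convergence

**Theorem 1 (Every equilibrium can be made attracting).** Let Assumption 1 hold. For almost every game and each of its equilibria $K^\star$, there is a periodic schedule of constant admissible matrices whose map over one period has derivative zero at $K^\star$. From all nearby profiles, Algorithm 1 then converges to $K^\star$, quadratically from period to period.

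*Proof.* At $K^\star$, the update (3) has derivative

$$\mathcal J_i(\Gamma)=I-\iota_i\big(I+\tfrac12\Gamma H_i\big)^{-1}\Gamma M_i .$$

Let $\lambda^2>0$ be the principal $2\times2$ minor of $H_i$ belonging to $a$. Then $\Xi_a^3=-\lambda^2\Xi_a$, and therefore

$$\mathcal J_i(-t\Omega_a)=\big(I-\tfrac t2\Xi_a\big)^{-1}\big(I+\tfrac t2\Xi_a\big)=\exp\Big(\tfrac2\lambda\arctan\big(\tfrac{\lambda t}2\big)\,\Xi_a\Big).$$

Let $g\in{\rm SL}(\mathcal K)$. By Proposition 1 and the orbit theorem [17], some finite product of these factors equals $g$ at parameters $(t_1,\dots,t_p)$ where it is a submersion into ${\rm SL}(\mathcal K)$. Complete the product to full sweeps by inserting $\Gamma=0$, and add $\varepsilon I$ to every step matrix. After normalizing the determinant, the implicit function theorem shows that for small $\varepsilon>0$ an admissible schedule realizes a positive multiple of $g$.

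Let $\Pi$ be the derivative of the sweep with $\Gamma_i=2H_i(K^\star)^{-1}$. It is singular because $\Pi\iota_1=0$. Choose a basis $v_1,\dots,v_d$ whose first $\ell\ge1$ vectors span $\ker\Pi$. Set $g\Pi v_j=v_{j-1}$ for $j>\ell$, and extend $g$ so that $\det g=1$. Then $(g\Pi)^d=0$. One period consists of $d$ repetitions of the corresponding sweeps. Its map is smooth, so it converges quadratically near $K^\star$. Each update is continuous and fixes $K^\star$, so the intermediate profiles converge too. ∎

This settles Problem 1 for almost every game.

## V. Global Reachability

This section addresses Problem 2. By Proposition 1, the brackets of the $X_a$ span $\mathcal K$ in a punctured neighborhood of each equilibrium. An invariant hypersurface could nevertheless separate the start from all equilibria. We first exclude this.

### A. Absence of Separating Hypersurfaces

Let $Z(\theta)\subset\mathcal K_{\rm MSS}(\theta)$ consist of the profiles at which some $X_a$ vanishes, or at which the $X_a$ and their iterated brackets fail to span $\mathcal K$. Its complement $O(\theta)=\mathcal K_{\rm MSS}(\theta)\setminus Z(\theta)$ is open.

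**Proposition 2 (Generic geometry).** Under Assumption 1, almost every game has the following properties.

1. The semialgebraic set $Z(\theta)$ has dimension at most $d-2$.
2. If $a$ belongs to player $i$ and $b$ to another player, then $X_bX_a\xi\not\equiv0$ for some entry $\xi$ of $K_i$.
3. The complex zeros of $\chi(\cdot\,;\theta)$ are exactly the points near which the rational map $G(\cdot\,;\theta)$ is unbounded.

*Proof.* We work in the complexification of $\Theta\times\mathcal K$. The pair $(A_{\rm cl},C_{\rm cl})$ can replace $(A,C)$ as coordinates, so all factors of $\chi$ are polynomials in this pair. Each nonconstant factor involves $A_{\rm cl}$, since for any $C_{\rm cl}$ we have $\chi\ne0$ at $A_{\rm cl}=tI$ with $t$ large.

Let $\mathcal Z$ be the algebraic subset of $\{\chi\ne0\}$ where the fields and their brackets fail to span. It is a proper subset, because they do span near a zero of $G$ with $\mathfrak g=\mathfrak{sl}(\mathcal K)$. It is invariant under the local flows of the $X_a$, because the rank of a Lie algebra of analytic fields is constant along them [24].

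Let $f$ be the product of the irreducible polynomials that define the hypersurface components of $\mathcal Z$. We may take $f$ real, and it is coprime to $\chi$. We show that $f$ does not depend on $K$.

*Step 1: A first integral for each player.* Substitute

$$Q_i=-\mathcal L_K(P)-\sum_jK_j^\top R_{ij}K_j .$$

This polynomial substitution is a change of coordinates on $\{\chi\neq0\}$, with $P=P_i$. By (5), each field $X_a$ of player $i$ becomes

$$\dot K_i=\Omega_a(H_iK_i-\Psi_i),\qquad \Psi_i=B_i^\top P+D_i^\top P\Big(C-\sum_{j\ne i}D_jK_j\Big),$$

and all other coordinates are constant. In particular, $H_i$ and $\Psi_i$ are constant.

In these coordinates write $f=\pi_ig$, where $\pi_i$ is a product of real irreducible factors of $\chi$ and $g$ is coprime to $\chi$. Every component of $\{g=0\}$ is invariant, so $X_ag=cg$ for a real polynomial $c$. Since $X_a$ does not raise the degree in $K_i$, the polynomial $c$ is independent of $K_i$. Thus $g$ varies as $e^{ct}$ along trajectories.

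When $H_i\succ0$, real trajectories are bounded in both time directions, because they preserve $\|H_i^{1/2}(K_i-H_i^{-1}\Psi_i)\|$. Hence $cg=0$ on a real open set, and $c=0$. We obtain

$$X_a(f/\pi_i)=0\quad\text{for every index }a\text{ of player }i. \tag{6}$$

*Step 2: The denominators agree.* Fix indices $a$ and $b$ of players $i\ne j$. Keep the variables of the two-player problem on their four rows: $A$, $C$, $Q_i$, $Q_j$, these rows of $K$, and the corresponding input columns and $2\times2$ weight blocks. Call all remaining variables $y$.

The fields $X_a$ and $X_b$ do not move $y$. At $y=0$ they are the two fields $X_1$ and $X_2$ of the class in Lemma 3. Let $f_0\ne0$ be the coefficient in $f$ of a monomial in $y$ of lowest degree. The lowest-order terms of (6) give

$$X_1(f_0/\pi_i)=0,\qquad X_2(f_0/\pi_j)=0 .$$

Exchanging the two players swaps $X_1$ and $X_2$ and fixes $(A_{\rm cl},C_{\rm cl})$, hence also $\pi_i$ and $\pi_j$. If $\tilde f_0$ is the image of $f_0$, then

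$$X_2(\tilde f_0/\pi_i)=0,\qquad X_1(\tilde f_0/\pi_j)=0 .$$

Both fields therefore annihilate $f_0\tilde f_0/(\pi_i\pi_j)$. Their brackets span at generic points by Lemma 3, so this function is independent of $K$. Unique factorization gives $f_0=c_0(\theta)\pi$, where $\pi$ is a product of factors of $\chi$. Consequently $X_1(\pi/\pi_i)=0$.

Where $D_1=0$, the field $X_1$ fixes $C_{\rm cl}$ and moves $A_{\rm cl}$ at the rate $-B_1\Omega_1G_1$. For given $(A_{\rm cl},C_{\rm cl})$, both $B_1$ and $G_1$ are arbitrary, since $P_1=0$ and $R_{11}=I$ give $G_1=K_1$. These rates span all $n\times n$ matrices. Thus $\pi/\pi_i$ is independent of $A_{\rm cl}$, and so it is constant. The same holds for $\pi/\pi_j$. All the $\pi_i$ are therefore proportional.

*Step 3: Property 1.* Every $X_a$ now annihilates $f/\pi_1$, so this function is independent of $K$. For each partial derivative $\partial$ in $K$ we get $\pi_1\partial f=f\partial\pi_1$. Coprimality implies that $f$ divides $\partial f$, so $\partial f=0$.

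Hence $\mathcal Z$ lies in the union of $\{f(\theta)=0\}$ and an algebraic set of codimension at least two. The set $\{X_a=0\}$ has codimension $2n\ge2$ where $R_{ii}$ is invertible. To see this, use $(A_{\rm cl},C_{\rm cl},P_i)$ in place of $(A,C,Q_i)$, so that $G_i$ is $R_{ii}K_i$ plus terms independent of $K$. Finally, a semialgebraic set of codimension at least two has fibers of codimension at least two over almost every $\theta$.

*Step 4: Properties 2 and 3.* At a zero of $G$, the linear part of $X_bX_a\xi$ is $\xi\circ\Xi_a\Xi_b$. By the proof of Proposition 1, some $X_bX_a\xi$ is a nonzero rational function of $(\theta,K)$. This gives property 2.

Let $q$ be a complex irreducible factor of $\chi$. Since $\det\mathcal L_K^{-1}=1/\chi$, some entry of $\mathcal L_K^{-1}$ has a pole along $\{q=0\}$. Use $(A_{\rm cl},C_{\rm cl},S_1)$ in place of $(A,C,Q_1)$. The part of $G_1$ that is bilinear in $(B_1,S_1)$ is $B_1^\top\mathcal L_K^{-1}(S_1)$. Hence some entry of $G_1$ has a reduced form $p/p'$ in which $q$ divides $p'$.

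For almost every $\theta$, the polynomial $\chi(\cdot\,;\theta)$ is nonzero and the complex fiber of $\{p=q=0\}$ has codimension at least two. Then $p\ne0$ on a dense part of the fiber of $\{q=0\}$, so $G_1$ is unbounded near every point of that fiber. Since $G$ is regular where $\chi\ne0$, property 3 follows. ∎

Fix a Borel set of full measure on which Propositions 1 and 2 hold, and call its games *generic*.

### B. Steering a Family of Games

Let $\Theta_0$ be a compact set of generic games. The set

$$\mathcal O=\{(\theta,K):\theta\in\Theta_0,\ K\in O(\theta)\}$$

is relatively open in $\Theta_0\times\mathcal K$. Let $\mathcal C$ be the algebra of functions on $\mathcal O$ whose $K$-derivatives of all orders, including order zero, exist and are jointly continuous. Vector fields below move only $K$ and have components in $\mathcal C$. We call a set of such functions or fields *closed* if it contains each one that its members approximate uniformly on every compact subset of $\mathcal O$.

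**Definition 2 (Trackable field).** A field with flow $\varphi_t$ is *trackable* if the following holds for every $\varepsilon>0$ and every compact $\Sigma\subset\mathcal O$ from which the flow exists in $\mathcal O$ on $[0,T]$. There are a finite schedule and times $0=t_0\le\dots\le t_p=T$ such that, for all $z\in\Sigma$, the profile after the $\ell$-th of the $p$ updates is within $\varepsilon$ of $\varphi_{t_\ell}(z)$.

The same schedule must serve all games and starts in $\Sigma$. Let $\mathcal E$ be the set of fields $Y$ for which both $Y$ and $-Y$ are trackable.

**Lemma 4 (Closure properties).** $\mathcal E$ is a closed Lie algebra. It contains $p(K_i)X_a$ for every index $a$ of player $i$ and every polynomial $p$.

*Proof.* The discrete Gronwall estimate for Euler's method gives the following sufficient condition for $Y$ to be trackable. For every compact set, every $\delta>0$ and all sufficiently small $h>0$, some finite schedule sends each point $z$ of that set to within $\delta h$ of $z+hY(z)$, and keeps all intermediate profiles within $\delta$ of $z$.

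For $p(K_i)X_a$, use one sweep in which player $i$ takes

$$\Gamma=h^2I-h\,p(K_i)\Omega_a \tag{7}$$

and the others take $h^2I$. The displacement is $h\,pX_a+O(h^2)$, uniformly on compact sets.

Scalar multiples follow by rescaling time. For $Y+Y'$, track the two flows successively for time $h$. For $[Y,Y']$, track the four flows of their commutator, each for time $\sqrt h$; the exact commutator has displacement $h[Y,Y']+O(h^{3/2})$. For a limit field, track for time $h$ a member of $\mathcal E$ that is within $\delta/2$ of it on a compact neighborhood. In each case the tracking errors can be made $o(h)$, so the condition holds. ∎

Write $\theta\sim\theta'$ if the two games have the same set $\mathcal K_{\rm MSS}$ and the same map $G$ on it. Equivalent games have the same equilibria.

**Proposition 3 (Simultaneous steering).** Under Assumption 1, $\mathcal E$ contains every field $Y$ that satisfies $Y(\theta,K)=Y(\theta',K)$ whenever $\theta\sim\theta'$.

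*Proof.* For an index $a$ of player $i$, define

$$\mathcal F_a=\{f\in\mathcal C:\ p(K_i)fX_a\in\mathcal E\text{ for all polynomials }p\}.$$

This is a closed linear space that contains the polynomials in $K_i$. Write $X=X_a$, let $\xi$ range over the entries of $K_i$, and set $\rho=\sum_\xi(X\xi)^2$. By the definition of $Z(\theta)$, we have $\rho>0$ on $\mathcal O$.

*Step 1: $\mathcal F_a$ is an algebra.* The identity

$$[pfX,\xi gX]-[p\xi fX,gX]=2pfg\,(X\xi)\,X$$

shows that $fg\,X\xi\in\mathcal F_a$ for $f,g\in\mathcal F_a$. Taking $g=1$, the space is stable under multiplication by $X\xi$, and hence by $\rho$. On compact sets, $1/\rho$ is a uniform limit of polynomials in $\rho$, so the space is also stable under division by $\rho$. Since $fg\rho\in\mathcal F_a$, we obtain $fg\in\mathcal F_a$.

*Step 2: For $Y\in\mathcal E$, we have $Y\xi\in\mathcal F_a$ and $Y\mathcal F_a\subset\mathcal F_a$.* For every linear function $\zeta$ of $K_i$, the Leibniz rule gives

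$$[p\zeta^2X,[X,Y]]-2[p\zeta X,[\zeta X,Y]]+[pX,[\zeta^2X,Y]]=-4p\,(X\zeta)(Y\zeta)\,X .$$

By polarization, $s_{\xi\xi'}=(X\xi)(Y\xi')+(X\xi')(Y\xi)$ belongs to $\mathcal F_a$. The first claim follows from

$$\rho\,Y\xi'=\sum_\xi(X\xi)\,s_{\xi\xi'}-\tfrac12(X\xi')\sum_\xi s_{\xi\xi}.$$

For $f\in\mathcal F_a$, the first claim shows that

$$(Yf)(X\xi)=[Y,fX]\xi-f\,[Y,X]\xi$$

lies in $\mathcal F_a$. Multiplying by $X\xi$, summing and dividing by $\rho$ gives $Yf\in\mathcal F_a$.

*Step 3: All $\mathcal F_a$ coincide.* Let $b$ belong to another player, and put

$$\mathfrak c=\{\kappa\in\mathcal C:\kappa\mathcal F_b\subset\mathcal F_a\}.$$

This is an ideal of $\mathcal F_a$. It is stable under every $Y\in\mathcal E$, because $(Y\kappa)f=Y(\kappa f)-\kappa Yf$. It contains $X_bX_a\xi$, because for $f\in\mathcal F_b$ Step 2 applies to

$$[fX_b,X_a]\xi=f\,X_bX_a\xi .$$

In each game, some $X_bX_a\xi$ is a nonzero rational function of $K$, and the brackets span at every point of $\mathcal O$. Thus at each point some iterated derivative of that function along brackets is nonzero. Given a compact set, a finite sum of squares therefore yields $\kappa\in\mathfrak c$ that is positive on it. Approximating $1/\kappa$ by polynomials in $\kappa$ shows that $\mathcal F_b\subset\mathcal F_a$. By symmetry, all these algebras equal one algebra $\mathcal F$.

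*Step 4: Separation of points.* By induction, the identity

$$f[X_a,Y]=[X_a,fY]-(X_af)Y$$

shows that $\mathcal FY\subset\mathcal E$ for every iterated bracket $Y$. All components of such $Y$ lie in $\mathcal F$ by Step 2.

On a compact set, choose finitely many brackets as the columns of a matrix $\mathbf Y$ of full row rank. A constant field $e$ can be written as $\mathbf Y\,\mathbf Y^\top(\mathbf Y\mathbf Y^\top)^{-1}e$. Approximating the inverse by polynomials in $\mathbf Y\mathbf Y^\top$ gives $fe\in\mathcal E$ for all $f\in\mathcal F$. So $\mathcal E$ contains every field with components in $\mathcal F$.

By Step 2, $\mathcal F$ contains the entries of $K$, the entries of $G$, and all their $K$-derivatives. Two points that $\mathcal F$ does not separate thus have the same $K$ and the same rational map $G$. By Proposition 2, their polynomials $\chi$ have the same zeros. By Lemma 2, their stabilizing sets are the same component of $\{\chi\neq0\}$. Hence $\theta\sim\theta'$.

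The Stone–Weierstrass theorem and closedness now show that the components of the given field belong to $\mathcal F$. ∎

**Corollary 1 (Reachability).** Let Assumption 1 hold. For a generic game and any $K^0\in O(\theta)$:

1. Finitely many sweeps with constant admissible matrices lead from $K^0$ into any nonempty open subset of $\mathcal K_{\rm MSS}$.
2. For every equilibrium, some eventually periodic schedule gives convergence from $K^0$ to that equilibrium.
3. A continuous function on $\mathcal K_{\rm MSS}$ that never increases under admissible updates is constant.

*Proof.* Removing a closed semialgebraic set of codimension at least two leaves $O(\theta)$ dense and connected. Any two of its points are therefore joined by the flow of a smooth field. Apply Proposition 3 with $\Theta_0=\{\theta\}$, and replace each step matrix by the value it takes along the run. This proves the first claim. The second follows from Theorem 1, whose proof applies to every generic game. The third follows by applying the first claim in both directions and using continuity. ∎

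Corollary 1 answers Problem 2.

## VI. A Universal Schedule

A generic game has finitely many equilibria, since they are isolated and form a semialgebraic set. If there is at least one, let $K^\star(\theta)$ be the equilibrium of least norm, with ties broken lexicographically. Set

$$r(\theta)=\tfrac12\min\{1,\operatorname{dist}(K^\star(\theta),\partial\mathcal K_{\rm MSS}(\theta))\}.$$

Both $K^\star$ and $r$ are Borel and constant on equivalence classes. Let $\mathcal X$ be the set of pairs $(\theta,K)$ in which $\theta$ is generic and has an equilibrium, and $K\in\mathcal K_{\rm MSS}(\theta)$.

**Lemma 5 (One stage).** Let Assumption 1 hold, let $\nu$ be an absolutely continuous probability measure on $\mathcal X$, and let $\varepsilon>0$. There is a finite schedule such that, for all $(\theta,K)$ outside a set of $\nu$-measure at most $\varepsilon$:

- (i) the final profile is within $\varepsilon r$ of $K^\star$;
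- (ii) if $\|K-K^\star\|\le r$, then every intermediate profile is within $\|K-K^\star\|+\varepsilon r$ of $K^\star$.

*Proof.* Define the compact sets

$$\mathcal K_L(\theta)=\{K\in\mathcal K_{\rm MSS}(\theta):\ \|K\|\le L,\ \operatorname{dist}(K,\partial\mathcal K_{\rm MSS}(\theta))\ge1/L\}.$$

Choose $L$ so that $\nu\{K\notin\mathcal K_L(\theta)\}<\varepsilon/3$.

Enumerate the polynomial vector fields on $\mathcal K$ with rational coefficients as $F_1,F_2,\dots$. Say that $F_q$ *suits* $\theta$ if its trajectories from $\mathcal K_L(\theta)$ exist in $\mathcal K_{\rm MSS}(\theta)$ on $[0,1]$ and satisfy (i) and (ii) with $\varepsilon/2$ in place of $\varepsilon$.

Every $\theta$ is suited by some $F_q$. Indeed, take the field of Lemma 2 for the ball of radius $r$ about $K^\star$. Multiply it by a large constant, and approximate it on a compact neighborhood of its trajectories from $\mathcal K_L(\theta)$.

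Let $q(\theta)$ be the first suitable index. It is constant on equivalence classes. It is Lebesgue measurable, because the set of games that $F_q$ does not suit is a projection of a Borel set.

Choose finitely many compact sets $\Theta_q\subset\{q(\theta)=q\}$ whose union $\Theta_0$ carries more than $1-\varepsilon/3$ of the marginal of $\nu$, and on which $r$ has a positive lower bound. Define a field on $\mathcal O$ by $Y=F_q$ over $\Theta_q$. The sets $\Theta_q$ are disjoint and compact, so $Y$ has components in $\mathcal C$. It is trackable by Proposition 3.

For fixed $\theta$, the starts whose trajectory meets $Z(\theta)$ lie in a smooth image of a subset of $[0,1]\times Z(\theta)$. This product has dimension at most $d-1$, so those starts form a null set.

Hence there is a compact $\Sigma\subset\mathcal O$ with $\nu(\Sigma)\ge1-\varepsilon$, on which $K\in\mathcal K_L(\theta)$ and from which the flow of $Y$ remains in $\mathcal O$ on $[0,1]$. Track $Y$ on $\Sigma$ with tolerance $\frac\varepsilon2\inf_{\Theta_0}r$. ∎

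**Theorem 2 (Universal almost-global convergence).** Let Assumption 1 hold. There is a schedule, depending only on the model class, of the form

$$\Gamma_i^k(K_i)=\varepsilon_kI+\Omega_i^k(K_i),$$

with $\varepsilon_k>0$ and skew-symmetric matrix polynomials $\Omega_i^k$, that has the following properties.

1. For every game and every stabilizing start, all iterates of Algorithm 1 are mean-square stabilizing. Each update of player $i$ satisfies $P_i(K^+)\preceq P_i(K)$, with equality only if that player is already playing a best response.
2. For almost every game that has an equilibrium and almost every stabilizing start, the whole sequence of iterates converges to the least-norm equilibrium $K^\star(\theta)$.

*Proof.* Property 1 is Lemma 1, since by (4) the condition $G_i=0$ makes $K_i$ a best response.

Each update defines a rational map $(\theta,K)\mapsto(\theta,K^+)$ that is regular on $\mathcal X$ and maps $\mathcal X$ into itself. Its Jacobian determinant is a nonzero rational function, because the map is the identity in $K$ when the weights of the updating player vanish. The map is therefore a local diffeomorphism outside a null set. It takes absolutely continuous measures to absolutely continuous measures.

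We may assume that $\mathcal X$ has positive measure. Choose a probability measure $\nu_1$ equivalent to Lebesgue measure on $\mathcal X$. Inductively, let stage $\ell$ be the schedule of Lemma 5 for $\nu_\ell$ and $\varepsilon=2^{-\ell}$, and let $\nu_{\ell+1}$ be the image of $\nu_\ell$ under that stage. Concatenate the stages. All their sweeps are built from (7), so the schedule has the stated form.

The initial pairs for which stage $\ell$ violates (i) or (ii) have $\nu_1$-measure at most $2^{-\ell}$. By the Borel–Cantelli lemma, almost every pair has only finitely many violations. For such a pair and all large $\ell$, stage $\ell$ ends within $2^{-\ell}r$ of $K^\star$. Every iterate of the next stage then stays within $(2^{-\ell}+2^{-\ell-1})r$ of $K^\star$. The sequence converges, and Fubini's theorem gives property 2. ∎

This solves Problem 3 under Assumption 1.

**Remark 1.** The impossibility theorem of [10] concerns time-invariant dynamics and does not apply to Algorithm 1. Exceptional starts are unavoidable, since every equilibrium is fixed by all updates.

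## VII. Example

The following game shows that exceptional games are unavoidable too. Let $n=1$, $N=2$, $m_i=2$, and

$$A=4,\quad B_i=[1\ \ 0],\quad C=0,\quad D_i=0,\quad Q_i=3,\quad R_{ii}=I,\quad R_{12}=R_{21}=0 .$$

If $k_i$ is the first entry of $K_i$, then

$$P_i=\frac{3+\|K_i\|^2}{2(k_1+k_2-4)} .$$

At an equilibrium the second entries vanish and $k_i=P_i$. The solutions are $(k_1,k_2)=(3,3)$, which has least norm, and $(4\pm\sqrt{13},\,4\mp\sqrt{13})$.

By Lemma 1, no admissible update increases

$$\Phi(K)=\frac{(3+\|K_1\|^2)(3+\|K_2\|^2)}{k_1+k_2-4}.$$

Along $(k_1,k_2)=(3+t,3-t)$ with zero second entries, $\Phi=72-6t^2+t^4/2$. The open set $\{\Phi<72\}$ therefore comes arbitrarily close to the least-norm equilibrium, but no schedule converges from it to that equilibrium. An analogous product potential exists whenever $n=1$ and the cross weights vanish. This explains the last clause of Assumption 1.

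At $(3,3)$ we have $\partial P_1/\partial k_2=\partial P_2/\partial k_1=-3/2$. The iteration of [3] thus has spectral radius $9/4$ in either order. This equilibrium persists in nearby games and remains unstable for that iteration. Nevertheless, in almost every nearby game with small positive definite cross weights, Corollary 1 gives improving updates that converge to it from almost every stabilizing start.

## VIII. Conclusion

Under Assumption 1, requiring every update to be a unilateral policy improvement guarantees mean-square stability, yet in almost every game it leaves every equilibrium reachable from almost every stabilizing start. One schedule, fixed before the game is known, selects the least-norm equilibrium in almost every game that has an equilibrium, again from almost every stabilizing start.

The results do not establish that an equilibrium exists, and they do not cover single-input players. The universal schedule is not explicit and comes with no rate. It remains open whether it can be made efficient on useful classes of games, and whether its dependence on the player's own gain can be removed.

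## Appendix I: Proof of Lemma 3

*The data.* We specify the parameter $\eta$ from the proof of Proposition 1. Take zero diffusion and

$$A_{\rm cl}=-\operatorname{diag}(1,\dots,n),\qquad R_{11}=R_{22}=R=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Let $v=n^{-1/2}(1,\dots,1)^\top$ if $n\ge2$, and $v=1/2$ if $n=1$. For a real parameter $s$, set

$$b_1=b_3=b_4=e_1,\quad b_2=v,\quad B_1=[b_1\ b_2]R,\quad B_2=[b_3\ b_4]R,\quad P_1=-sI,\quad R_{12}=0 .$$

If $n\ge2$, let $R_{21}=0$, and let $P_2$ be $-s$ times the orthogonal reflection that exchanges $e_1$ and $v$. If $n=1$, let $R_{21}=-I$ and $P_2=0$. These data lie in every class allowed by Assumption 1. In both cases,

$$G_{12}=s[b_3\ b_4]^\top,\qquad G_{21}=s[b_1\ b_2]^\top .$$

*The generators.* Identify a perturbation of $K$ with its four rows, viewed as vectors in $\mathbb R^n$. For rows $\alpha,\beta$ of different players, define

$$(T_{\alpha\beta}z)_k=\sum_{l=1}^n\frac{(z_kb_{\beta,l}+b_{\beta,k}z_l)\,b_{\alpha,l}}{k+l}.$$

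Let $T'$ be the block matrix with blocks $T_{\alpha\beta}$ for $\alpha\le2<\beta$ and zeros elsewhere. Define $T''$ likewise for $\beta\le2<\alpha$. Since $\Omega_aR=\operatorname{diag}(1,-1)$, equation (2) gives

$$\Xi_1=h_1(I-sT'),\qquad \Xi_2=h_2(I-sT''),$$

where $h_1=\operatorname{diag}(I,-I,0,0)$ and $h_2=\operatorname{diag}(0,0,I,-I)$.

With $c_k=1/(k+1)$, the blocks are

$$
\begin{aligned}
T_{13}=T_{14}=T_{31}=T_{41}&=E:=\operatorname{diag}(1,c_2,\dots,c_n),\\
T_{32}=T_{42}&=F:=v_1\big(\operatorname{diag}(c)+ce_1^\top\big),\\
T_{23}=T_{24}&=F^\top .
\end{aligned}
$$

All are invertible. The diagonal entries of $E^2$ are distinct, all entries of $FF^\top$ are positive, and

$$\|F\|^2=v_1^2\Big(1+2\sum_{k=2}^nc_k^2\Big)<1. \tag{8}$$

*A limit algebra.* We have $T'^2=T'h_1=0$ and $T''^2=T''h_2=0$. Conjugation by $I-sT'$ sends $\Xi_1$ to $h_1$, and $\Xi_2$ to

$$\widetilde\Xi_2=h_2+s[T''-T',h_2]+O(s^2).$$

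For $s\neq0$, the conjugated algebra contains $h_1$, $\widetilde\Xi_2$ and $s^{-1}[h_1,\widetilde\Xi_2]$. These three matrices are polynomial in $s$. Generating $\mathfrak{sl}$ is an open condition, so it suffices to show that their values at $s=0$ generate it.

Let $\mathfrak h$ be the complex Lie algebra generated by $h_1$, $h_2$ and $[h_1,[T''-T',h_2]]$. Decompose the last matrix into joint eigenvectors of $\operatorname{ad}h_1$ and $\operatorname{ad}h_2$. This yields four elements of $\mathfrak h$, whose nonzero blocks are $\pm T_{\alpha\beta}$ in the respective positions

$$\{(1,3),(4,2)\},\quad\{(3,1),(2,4)\},\quad\{(1,4),(3,2)\},\quad\{(4,1),(2,3)\}.$$

*Irreducibility.* An $\mathfrak h$-invariant subspace splits under $h_1$ and $h_2$ as $U_1\oplus\dots\oplus U_4$, and it satisfies $T_{\alpha\beta}U_\beta\subset U_\alpha$. Thus $U_3$ is invariant under $E^2$ and under $FF^\top$. The first makes it a coordinate subspace, and the second then makes it $0$ or $\mathbb C^n$. Since all blocks are invertible, the four $U_\alpha$ have equal dimension. Hence $\mathfrak h$ acts irreducibly.

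*A rank-one element.* Call the first two of the four elements $\mathsf e$ and $\mathsf f$. Since $\mathsf e^2=0$,

$$\big[[\mathsf e,\mathsf f],(\mathsf e\mathsf f)^k\mathsf e\big]=2(\mathsf e\mathsf f)^{k+1}\mathsf e .$$

So $(\mathsf e\mathsf f)^k\mathsf e\in\mathfrak h$ for every $k$. Its blocks are $\pm E^{2k+1}$ in position $(1,3)$ and $\pm(FF^\top)^kF$ in position $(4,2)$. Letting $k\to\infty$ and using (8), we find that $\mathfrak h$ contains the matrix whose only nonzero block is $e_1e_1^\top$ in position $(1,3)$.

A bilinear form $\omega$ invariant under $h_1$ and $h_2$ pairs block 1 only with block 2. For $z$ in block 1, the map $z\,\omega(z,\cdot)$ therefore vanishes on block 3, whereas our rank-one element does not. Thus $\mathfrak h$ is not symplectic, and the rank-one theorem gives $\mathfrak h=\mathfrak{sl}(\mathbb C^{4n})$. ∎
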